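# ON DYNAMIC KIEFER-WOLFOWITZ PROCEDURES: WHEN A MOVING MINIMUM IS EASIER TO LOCATE THAN A FIXED ONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be an unknown strongly convex function on $R^k$, of smoothness $\beta>2$, with its minimum at the origin. At stage $n$ we observe noisy values of $M(x-\theta_n)$, where $\theta_{n+1}=g_n(\theta_n)+v_n$, the maps $g_n$ are known and the drift $v_n$ is not. For a minimum at rest the best error is of order $\rho_n=n^{-(\beta-1)/(2\beta)}$. We show that motion can reduce this error, and we find by how much. Let the $g_n$ expand distances at most polynomially and let $v_n=O(\rho_n/n)$. Two trajectories which differ by $d_1,\dots,d_n$, with mean $\bar d$, can be told apart when
$$\sum_{j\le n}|d_j-\bar d|^2+\rho_n^{-2}|\bar d|^2$$
is large, and cannot when it is small. This gives the minimax error up to constants for affine $g_n$, and for invertible non-linear $g_n$ under a curvature bound and a further bound on the drift. For Dupač's linear trend with $|v_n|\le n^{-3/2}$ it is $n^{-1/2}$, whatever the value of $\beta$. The lower bounds allow the noise level to grow linearly with the distance from the minimum. Finally, let $g_n=g$ be nonexpansive with a fixed point, and let the drift be summable. Then the dynamic Kiefer-Wolfowitz procedure with a small *constant* span converges with probability one for every $M$ if and only if the fixed point is unique.

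## 1. INTRODUCTION

The Kiefer-Wolfowitz (KW) procedure [10] was adapted to a moving optimum by Dupač [5], [6], whose main example is the trend $\theta_{n+1}=(1+1/n)\theta_n+v_n$. For the Robbins-Monro process, Uosaki [16] and Sorour [14] allowed non-linear trends, and Ruppert [12] allowed trends from a given class of functions. Sorour [15] studied the KW procedure for a function of fixed shape carried along by known non-linear maps. He gave conditions for convergence and for a normal limit, the latter at a rate slower than $n^{-1/2}$ and in general with a bias. Belitser and Serra [2] gave tracking bounds for general drifts.

For a minimum at rest, the differences of Fabian [7] improve the rate as the smoothness grows. Chen [3] and Polyak and Tsybakov [11] showed that $\rho_n$ is the best order, and Zhang et al. [17] recently found its dependence on the dimension. The order $n^{-1/2}$ is known for functions symmetric about the minimum (Sacks [13]). In the dynamic results known to us the motion is only an obstacle, and the stationary rate is the most that is obtained.

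We ask whether the motion in the model of [15] can instead be a source of information. It can, for the following reason. A difference with constant span has bounded variance but an unknown bias. Since the shape of $M$ never changes, this bias is the same at every stage, and it disappears when the time average is subtracted. Thus only the time average of the trajectory has to be estimated at the slow rate $\rho_n$. The variation about that average is seen with parametric accuracy, and the known maps $g_n$ may recover the position from it.

Related ideas occur elsewhere. Friedland [8] estimated a constant sensor bias through known dynamics in linear filtering, and Golubev [9] estimated the period of a signal of unknown shape. Our lower bound uses the local perturbation of [3] and [11], Theorem 6.1 uses Le Cam's one-step device, and Theorem 6.2 uses the duality argument of Donoho [4].

In Sec. 4 we decide when a constant span gives convergence. In Sec. 5 we find the norm which separates trajectories, and in Sec. 6 we deduce the minimax rates. In Sec. 7 we give conditions for a normal limit with rate $n^{-1/2}$ and no bias. The dimension is fixed throughout, and neither the best constants nor the case $\beta=2$ are treated.

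## 2. DESCRIPTION OF THE PROCEDURES

Let $|\cdot|$ be the Euclidean or operator norm and $e_1,\dots,e_k$ the unit vectors. A bar denotes the average over the stages $1,\dots,n$. Put
$$s=\frac{\beta-1}{2\beta},\qquad \rho_n=n^{-s},\qquad c_n=n^{-1/(2\beta)}.$$
The model is
$$M_n(x)=M(x-\theta_n),\qquad \theta_{n+1}=g_n(\theta_n)+v_n, \tag{2.1}$$
with $\theta_1$ and $v_n$ non-random. Given the past, an observation $Y_n(x)$ has mean $M_n(x)$ and a law which depends only on $n$ and $x$. A *procedure* is any sequential rule, possibly randomized, which takes at most $N$ observations per stage. The number $N$ is fixed, and is large enough for Procedure II below. Each occurrence of $Y_n$ is a new observation.

Let $x_n$ be the current approximation, $u_n=x_n-\theta_n$, and $c>0$ a constant. Define vectors $G_n$ and $D(u)$ by
$$G_n^i=\frac{Y_n(x_n+ce_i)-Y_n(x_n-ce_i)}{2c},\qquad D^i(u)=\frac{M(u+ce_i)-M(u-ce_i)}{2c}.$$
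Then $G_n=D(u_n)+\varepsilon_n$, where $\varepsilon_n$ has conditional mean zero. The vector $D(0)$ is the bias of the constant span.

**Procedure I.** Take any $x_1\in R^k$ and put
$$x_{n+1}=g_n(x_n-a_nG_n). \tag{2.2}$$
This is the recursion of [15], written for the predicted point, with the span held constant.

**Procedure II.** Let $\ell$ be the largest integer smaller than $\beta$, and $q=\lceil \ell/2\rceil$. Choose $\alpha_1,\dots,\alpha_q$ so that $2\sum_m\alpha_m m^{2i-1}$ equals $1$ for $i=1$ and $0$ for $2\le i\le q$. Fabian's difference is
$$F_n^i(x)=c_n^{-1}\sum_{m=1}^q\alpha_m\big[Y_n(x+mc_ne_i)-Y_n(x-mc_ne_i)\big].$$
Put $x_1=0$ and
$$x_{n+1}=g_n\big(x_n-an^{-1}F_n(x_n)\big). \tag{2.3}$$
At each stage observe also $G_n$, and the matrix $T_n$ whose $i$th row is $[F_n(x_n+ce_i)-F_n(x_n-ce_i)]^\top/2c$. These are not used in (2.3).

Let $\mu$ be the constant in M1 below. After stage $n$, put $Q_n=\bar T^{-1}$ if this inverse exists and has norm at most $4/\mu$, and $Q_n=0$ otherwise. The corrected trajectory $Z=(Z_1,\dots,Z_n)$ is
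$$Z_j=x_j-Q_n(G_j-\bar G). \tag{2.4}$$
Our estimates will be computed from $Z$ and $x_n$.

For $d=(d_1,\dots,d_n)$ with $d_j\in R^k$, define
$$\|d\|_n^2=\sum_{j=1}^n|d_j-\bar d|^2+\rho_n^{-2}|\bar d|^2, \tag{2.5}$$
and let $\langle\cdot,\cdot\rangle_n$ be the corresponding inner product. We write $\theta$ for $(\theta_1,\dots,\theta_n)$.

## 3. CONDITIONS

The numbers $\beta>2$, $0<\mu<L$, $\sigma>0$ and $K\ge2$ are given.

*Conditions on the regression function and the noise*

**M1:** $M\in C^\ell$, $\nabla M(0)=0$ and $\mu I\le\nabla^2M\le LI$.

**M2:** The partial derivatives of orders $3,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $\beta-\ell$ and constant $L$.

**M3:** $\|Y_n(x)-M_n(x)\|_{L^4}\le\sigma(1+|x-\theta_n|)$.

*Conditions on the gains and the span*

**A1:** $a_n>0$, $\sum a_n=\infty$, $\sum a_n^2<\infty$ and $a_{n+1}/a_n\to1$.

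**A2:** $c$ is so small that $|\nabla D-\nabla^2M|\le\mu/2$ for all $M$ satisfying M1 and M2.

**A3:** $a\mu\ge2K+3$.

*Conditions on $g_n$ and $v_n$*

**G1:** $g_n$ is Lipschitz with constant $\gamma_n$, and $\gamma_i\cdots\gamma_{j-1}\le K(j/i)^K$ for $i<j$.

**G2:** $|\theta_1|\le K$ and $|v_n|\le K\rho_n/n$.

**G3:** The $g_n$ are $C^1$ diffeomorphisms. Let $\Psi_{jn}=(g_{n-1}\circ\dots\circ g_j)^{-1}$, with $\Psi_{nn}$ the identity. The Jacobians $B_{jn}=\nabla\Psi_{jn}$ have Lipschitz constants $\Lambda_{jn}$ with $\sum_{j\le n}\Lambda_{jn}^2\le K^2\rho_n^{-4}$.

**G4:** $\sum_{j\le n}|\theta_j-\Psi_{jn}(\theta_n)|^2\le K^2$ for all $n$.

**Remark:** The $i$th row of $\nabla D(u)$ is the average of the $i$th row of $\nabla^2M$ over the segment $u+te_i$, $|t|\le c$. Hence A2 holds for all small $c$. Moreover $\nabla D$ is bounded and Lipschitz, and
$$\langle h,\nabla D(u)h\rangle\ge\mu|h|^2/2. \tag{3.1}$$
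For suitable $K$, condition G1 covers both Dupač's trend and the condition $\sum(\gamma_n^2-1)^+<\infty$ of [15]. The bound in G3 holds if $\Lambda_{jn}\le K$. If $|B_{jn}|\le K$, then telescoping gives
$$|\theta_j-\Psi_{jn}(\theta_n)|\le K\sum_{l\ge j}|v_l|. \tag{3.2}$$
In that case G4 holds, with a larger constant, when $v_n=O(n^{-\omega})$ and $\omega>3/2$.

In Secs. 5 and 6, apart from the examples, $C$ denotes constants depending only on $k,\beta,\mu,L,\sigma,K,a,c,N$. Since $1/4<s<1/2$, we have
$$\sum_{j\le n}\rho_j\le Cn\rho_n,\quad \sum_{j\le n}\rho_j^2\le Cn\rho_n^2,\quad \sum_{j}\rho_j^4\le C,\quad \rho_n^{-2}\le n\le\rho_n^{-4}, \tag{3.3}$$
$$(n\rho_n^2)^{-1}\sum_j|d_j|^2\le\|d\|_n^2\le\sum_j|d_j|^2. \tag{3.4}$$
Also, if $E(\xi\mid y)=0$, then
$$\|y+\xi\|_{L^4}^2\le\|y\|_{L^4}^2+4\|\xi\|_{L^4}^2. \tag{3.5}$$
This follows on taking expectations in $|y+\xi|^4\le|y|^4+4|y|^2\langle y,\xi\rangle+8|y|^2|\xi|^2+3|\xi|^4$.

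## 4. ASYMPTOTIC CONVERGENCE WITH A CONSTANT SPAN

We use Baillon's theorem [1]: if $g:R^k\to R^k$ is nonexpansive and has a fixed point, then for each $x$ the averages $S_m(x)=m^{-1}\sum_{t<m}g^t(x)$ converge to a fixed point of $g$.

**Theorem 4.1.** *Consider Procedure I under M1-M3, A1 and A2. Let $g_n$ be Lipschitz with constant $\gamma_n$, where $\sum(\gamma_n^2-1)^+<\infty$. Let $g_n$ converge pointwise to a map $g$ which has a fixed point. Suppose that $\sum|v_n|<\infty$ and that $\theta_n$ is bounded.*

*(a) If $\langle D(0),p_1-p_0\rangle=0$ for all fixed points $p_0,p_1$ of $g$, then $x_n-\theta_n\to0$ with probability one.*

*(b) If $g_n=g$, and $\langle D(0),p_1-p_0\rangle>0$ for two fixed points, then for the trajectory $\theta_n\equiv p_1$ we have $P(x_n-\theta_n\to0)=0$.*

*In particular, let $g_n=g$ be nonexpansive with a fixed point. Then Procedure I converges for every $M$, every $\theta_1$ and every summable drift if and only if the fixed point is unique.*

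**Proof:** We may take $\gamma_n\ge1$, so that $\prod\gamma_n<\infty$. From (2.1) and (2.2),
$$|u_{n+1}|\le\gamma_n|u_n-a_nG_n|+|v_n|. \tag{4.1}$$
By (3.1), for large $n$ we have $|u-a_nD(u)|\le(1-\mu a_n/4)|u|+a_n|D(0)|$. Put $t_n=\max\{\|u_n\|_{L^4},\,1,\,4|D(0)|/\mu\}$. Then M3 and (3.5) give $t_{n+1}\le\gamma_n(1+Ca_n^2)t_n+|v_n|$ for large $n$. Hence $\sup_n E|u_n|^4<\infty$. It follows that, with probability one, the series
$$\sum a_n^2|G_n|^2,\qquad \sum a_n\varepsilon_n,\qquad \sum a_n\langle u_n,\varepsilon_n\rangle \tag{4.2}$$
converge. The last two are martingales bounded in $L^2$.

(a) Squaring (4.1) and using (3.1), we obtain
$$|u_{n+1}|^2\le(1-\mu a_n)|u_n|^2-2a_n\langle u_n,D(0)\rangle+\zeta_n,$$
where
$$\zeta_n=-2a_n\langle u_n,\varepsilon_n\rangle+a_n^2|G_n|^2+\big[(\gamma_n|u_n-a_nG_n|+|v_n|)^2-|u_n-a_nG_n|^2\big].$$
The bracket is non-negative with summable expectation, so $\sum\zeta_n$ converges with probability one. Fix a sample point at which this series and (4.2) converge. Put $W_n=|u_n|^2+\sum_{j\ge n}\zeta_j=|u_n|^2+o(1)$. Then
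$$W_{n+1}\le(1-\mu a_n)W_n-2a_n\langle u_n,D(0)\rangle+o(a_n). \tag{4.3}$$
Since $2|\langle u_n,D(0)\rangle|\le\mu|u_n|^2/2+C$, the sequence $W_n$ is bounded. So are $u_n$ and $x_n$.

The map $g$ is nonexpansive, and $g_n\to g$ uniformly on bounded sets. Also $a_nG_n\to0$ and $v_n\to0$. Therefore, for fixed $m$,
$$m^{-1}\sum_{t<m}u_{n+t}=S_m(x_n)-S_m(\theta_n)+o(1).$$
The maps $S_m$ are nonexpansive, so Baillon's convergence is uniform on bounded sets. Given $\delta>0$, the hypothesis of (a) thus provides an $m$ such that
$$\Big|\sum_{t<m}\langle u_{n+t},D(0)\rangle\Big|\le\delta m\quad\text{for all large } n.$$
Iterating (4.3) $m$ times and using $a_{n+t}/a_n\to1$, we get for large $n$
$$W_{n+m}\le(1-\mu ma_n)W_n+3\delta ma_n.$$
The series $\sum a_n$ diverges along each residue class modulo $m$. Hence $\limsup W_n\le3\delta/\mu$, and (a) follows.

(b) Since $g$ is nonexpansive and $g(p_0)=p_0$,
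$$|x_{n+1}-p_0|^2\le|x_n-p_0|^2-2a_n\langle x_n-p_0,D(u_n)\rangle-2a_n\langle x_n-p_0,\varepsilon_n\rangle+a_n^2|G_n|^2.$$
By (4.2) the last two terms have convergent sums. If $x_n\to p_1$, then $\langle x_n-p_0,D(u_n)\rangle$ has a positive limit. This forces $|x_n-p_0|^2\to-\infty$, which is impossible.

For the last assertion, note that $\theta_n$ is automatically bounded, so a unique fixed point gives convergence by (a). Suppose instead that two fixed points differ in the $i$th coordinate. Put $\lambda=(\mu+L)/2$ and $M(u)=\lambda|u|^2/2+\epsilon\psi(u^i)$. Here $\psi$ is smooth, odd, compactly supported and zero near $0$, with $\psi(c)\ne0$. For small $\epsilon>0$ conditions M1 and M2 hold, and $D(0)$ is a non-zero multiple of $e_i$. So (b) applies. ∎

## 5. SEPARATION OF TRAJECTORIES

In this section and the next, M1-M3, A2, A3 and G1 are assumed, and $x_n$ is given by (2.3). The first lemma is the classical rate.

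**Lemma 5.1.** *Under G2, $\|u_n\|_{L^4}\le C\rho_n$.*

**Proof:** By Taylor's formula and M2, the conditional mean of $F_j(x)$ is $\nabla M(x-\theta_j)+O(\rho_j)$. By M3, its centred part has $L^4$ norm at most $C\sqrt j\,\rho_j(1+|x-\theta_j|)$. Put $m_j=\|u_j\|_{L^4}^2$.

For $j\ge aL$ we have $|u-aj^{-1}\nabla M(u)|\le(1-a\mu/j)|u|$. So (3.5) and the convexity of the square give
$$\|u_j-aj^{-1}F_j(x_j)\|_{L^4}^2\le(1-a\mu/j)m_j+Cj^{-1}\rho_j^2(1+m_j).$$
Now use $|u_{j+1}|\le\gamma_j|u_j-aj^{-1}F_j(x_j)|+|v_j|$ and the inequality $(y+z)^2\le(1+1/j)y^2+(j+1)z^2$. For $j$ beyond a constant $j_0$ we obtain
$$m_{j+1}\le\gamma_j^2\Big(1-\frac{a\mu-2}{j}\Big)m_j+C\rho_j^2/j.$$
For $j\le j_0$ we have $m_j\le C$, since each step multiplies $1+m_j$ by at most a constant. By G1 and A3, the product of the coefficients of $m_j$ over $i\le j<n$ is at most $K^2i/n$. Hence $m_n\le Cn^{-1}(1+\sum_{i\le n}\rho_i^2)\le C\rho_n^2$. ∎

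Let $\mathcal G_n$ be the $\sigma$-field generated by the observations used in $F_j(x_j)$ and $T_j$ for $j\le n$.

**Lemma 5.2.** *Under G2, every $\mathcal G_n$-measurable $y$ with $\|y\|_n\le1$ satisfies*
$$E\langle y,Z-\theta\rangle_n^2\le C.$$

**Proof:** Put $H=\nabla D(0)$. The conditional mean of $T_j$ is $\nabla D(u_j)+O(\rho_j)=H+O(|u_j|+\rho_j)$. Its centred part has $L^4$ norm at most $C\sqrt j\,\rho_j$. By Lemma 5.1, (3.3) and (3.5), $\|\bar T-H\|_{L^4}\le C\rho_n$.

We claim that $|I-Q_nH|\le(4/\mu)|\bar T-H|$. This is clear when $Q_n=\bar T^{-1}$. In the other case the least singular value of $\bar T$ is below $\mu/4$, while that of $H$ is at least $\mu/2$ by (3.1). Then $|\bar T-H|\ge\mu/4$, and the claim holds again. Thus
$$\|I-Q_nH\|_{L^4}\le C\rho_n. \tag{5.1}$$

Write $D(u_j)=D(0)+Hu_j+R_j$, where $|R_j|\le C|u_j|^2$, and put $r_j=(I-Q_nH)u_j-Q_nR_j$. The bias $D(0)$ cancels in (2.4), which becomes
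$$Z_j-\theta_j=\bar u+(r_j-\bar r)-Q_n(\varepsilon_j-\bar\varepsilon). \tag{5.2}$$
The sequence $(\bar u+r_j-\bar r)_j$ has squared norm at most $\rho_n^{-2}|\bar u|^2+\sum|r_j|^2$. By Lemma 5.1, (5.1) and (3.3), the expectation of this is at most
$$C+C\rho_n^2\sum_{j\le n}\rho_j^2+C\sum_{j\le n}\rho_j^4\le C.$$

The last term of (5.2) contributes $-\sum\langle y_j-\bar y,Q_n\varepsilon_j\rangle$ to the inner product. The $G_j$ have no influence on any point of observation. Hence, given $\mathcal G_n$, the $\varepsilon_j$ are independent with mean zero. The conditional variance of the sum is therefore at most $C(1+\max_j|u_j|^2)$. Finally, $E\max_j|u_j|^2\le(\sum E|u_j|^4)^{1/2}\le C$. ∎

**Lemma 5.3.** *There is a constant $\Delta_0\in(0,1/2]$ with the following property. Let $\theta$ and $\tilde\theta$ be trajectories with $\Delta=\|\tilde\theta-\theta\|_n\le\Delta_0$. Then there are functions $M,\tilde M$ and normal noises satisfying M1-M3 such that, for every procedure, the laws of the first $n$ stages under $(M,\theta)$ and $(\tilde M,\tilde\theta)$ are at total variation distance at most $C\Delta\le1/2$.*

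**Proof:** Put $d=\tilde\theta-\theta$ and $f_j=d_j-\bar d$. Then
$$|\bar d|\le\Delta\rho_n=\Delta c_n^{\beta-1},\qquad \sum|f_j|^2\le\Delta^2,\qquad |d_j|\le2\Delta\le1.$$
Let $\phi$ be smooth, equal to $1$ near $0$ and supported in the unit ball. With $\lambda=(\mu+L)/2$ define
$$M(u)=\tfrac\lambda2|u|^2,\qquad \tilde M(u)=\tfrac\lambda2|u+\bar d|^2-P(u),\qquad P(u)=\lambda\langle\bar d,u\rangle\phi(u/c_n).$$
Then $\nabla\tilde M(0)=0$. For $0\le m\le\ell+1$, the derivatives of $P$ of order $m$ are bounded by $C\Delta c_n^{\beta-m}$. The cases $m=\ell$ and $m=\ell+1$ together bound the Hölder constant in M2 by $C\Delta$. So $\tilde M$ satisfies M1 and M2 when $\Delta_0$ is small. Also $|P|\le C\Delta n^{-1/2}$.

With $z=x-\theta_j$ we have
$$|\tilde M(x-\tilde\theta_j)-M(x-\theta_j)|=\Big|\tfrac\lambda2\big(|z-f_j|^2-|z|^2\big)-P(z-d_j)\Big|\le C\big(|f_j|+\Delta n^{-1/2}\big)(1+|z|). \tag{5.3}$$
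For $j\le n$, let the noise be normal with standard deviation $\sigma(1+|z|)/3$ under both hypotheses. Since $|d_j|\le1$, M3 holds under both.

By (5.3), an observation at stage $j$ has Kullback-Leibler divergence at most $C(|f_j|^2+\Delta^2/n)$, wherever it is taken. By the chain rule the total divergence is at most $C\Delta^2$. Pinsker's inequality, with a further decrease of $\Delta_0$, completes the proof. ∎

**Remark:** Suppose that the noise must have constant variance. Then (5.3) gives the same conclusion for all procedures whose points of observation stay within a bounded mean square distance of $\theta_j$, with constants depending on that bound. All the lower bounds below hold in this form too. Procedure II is of this kind.

**Theorem 5.4.** *Assume M1-M3, A2, A3 and G1. Let $\theta\ne\tilde\theta$ satisfy G2, and put $\Delta=\|\tilde\theta-\theta\|_n$. Procedure II gives a test between them whose error probabilities are at most $C/\Delta^2$, uniformly in $M$ and the noise. If $\Delta\le\Delta_0$, every test from every procedure has error probability at least $1/2-C\Delta$ for some $M$, some noise and one of the two trajectories.*

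**Proof:** Put $y=(\tilde\theta-\theta)/\Delta$, and decide for $\tilde\theta$ when $\langle y,Z-\theta\rangle_n>\Delta/2$. The first assertion follows from Lemma 5.2 and Chebyshev's inequality. The second follows from Lemma 5.3. ∎

## 6. THE BEST RATE OF CONVERGENCE

The *minimax error* for $\langle w,\theta_n\rangle$ over a set of trajectories is defined as follows. Take the supremum of the mean absolute error over that set and over all $M$ and noises satisfying M1-M3. Then take the infimum over procedures and estimates.

For any estimate $\hat b$, any numbers $b_0,b_1$, and two laws at total variation distance at most $1/2$, we have $E_0|\hat b-b_0|+E_1|\hat b-b_1|\ge|b_1-b_0|/2$. So Lemma 5.3 implies:

(*) If the set contains $\theta$ and $\tilde\theta$ with $\|\tilde\theta-\theta\|_n\le\Delta_0$, then the minimax error is at least $|\langle w,\tilde\theta_n-\theta_n\rangle|/4$.

Under G3 define the information matrix
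$$J_n(z)=\sum_{j=1}^n\big(B_{jn}(z)-\bar B(z)\big)^\top\big(B_{jn}(z)-\bar B(z)\big)+\rho_n^{-2}\bar B(z)^\top\bar B(z). \tag{6.1}$$
The second term is the stationary information, and the first is supplied by the motion. Write $|h|_z^2=h^\top J_n(z)h=\|(B_{jn}(z)h)_j\|_n^2$. Our estimate is $\hat\theta_n=x_n+\hat h$, where $\hat h$ minimizes
$$\big\|\big(Z_j-\Psi_{jn}(x_n)-B_{jn}(x_n)h\big)_j\big\|_n. \tag{6.2}$$

**Theorem 6.1.** *Assume M1-M3, A2, A3, G1 and G3.*

*(a) For every trajectory satisfying G2 and G4, $E|\hat\theta_n-\theta_n|_{\theta_n}\le C$. In particular, for every $w$,*
$$E|\langle w,\hat\theta_n-\theta_n\rangle|\le C\big(w^\top J_n(\theta_n)^{-1}w\big)^{1/2}.$$

*(b) Let $|\Psi_{1n}(z)|\le K-1$ and $w\ne0$. There is a point $\tilde z$ with $J_n(z)/C\le J_n(\tilde z)\le CJ_n(z)$ such that the two drift-free trajectories ending at $z$ and $\tilde z$ satisfy G2 and G4. Over these two trajectories the minimax error for $\langle w,\theta_n\rangle$ is already at least*
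$$C^{-1}\big(w^\top J_n(z)^{-1}w\big)^{1/2}.$$

**Proof:** By G1, $|B_{jn}(z)^{-1}|\le K2^K$ for $j\ge n/2$. With (3.4) this gives
$$|h|^2\le Cn^{-1}\sum_j|B_{jn}(z)h|^2\le C\rho_n^2|h|_z^2. \tag{6.3}$$
By G3, (3.4) and (6.3), for all $z$ and $\tilde z$,
$$|h|_{\tilde z}\le|h|_z+K\rho_n^{-2}|z-\tilde z||h|\le\big(1+C|z-\tilde z|/\rho_n\big)|h|_z. \tag{6.4}$$

(a) Put $\eta_j=\theta_j-\Psi_{jn}(x_n)+B_{jn}(x_n)u_n$. Then
$$|\eta_j|\le|\theta_j-\Psi_{jn}(\theta_n)|+\Lambda_{jn}|u_n|^2. \tag{6.5}$$
So $E\|\eta\|_n^2\le C$ by G3, G4 and Lemma 5.1.

Let $y^1,\dots,y^k$ be a $\mathcal G_n$-measurable basis of the space $\{(B_{jn}(x_n)h)_j:h\in R^k\}$, orthonormal for $\langle\cdot,\cdot\rangle_n$. By (6.2), the sequence $(B_{jn}(x_n)(\hat\theta_n-\theta_n))_j$ is the orthogonal projection of $\eta+Z-\theta$ on this space. Hence
$$E|\hat\theta_n-\theta_n|_{x_n}^2\le2E\|\eta\|_n^2+2\sum_{i=1}^kE\langle y^i,Z-\theta\rangle_n^2\le C$$
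by Lemma 5.2. Now (6.4), the Cauchy-Schwarz inequality and Lemma 5.1 give (a).

(b) Put $J=J_n(z)$, $h=\epsilon J^{-1}w/(w^\top J^{-1}w)^{1/2}$ and $\tilde z=z+h$, with $0<\epsilon\le1$. Then $|h|_z=\epsilon$, and $|h|\le C\epsilon\rho_n$ by (6.3). The comparison of $J_n(z)$ and $J_n(\tilde z)$ follows from (6.4).

By G3, the sequence $d_j=\Psi_{jn}(\tilde z)-\Psi_{jn}(z)$ satisfies
$$\|d\|_n\le\epsilon+K\rho_n^{-2}|h|^2\le C\epsilon.$$
Choose the constant $\epsilon$ so that this is at most $\Delta_0$. Then $|d_1|\le1$, so both trajectories satisfy G2, and G4 is trivial for them. Since $\langle w,h\rangle=\epsilon(w^\top J^{-1}w)^{1/2}$, the result follows from (*). ∎

For affine maps we need neither invertibility nor G4.

**Theorem 6.2.** *Assume M1-M3, A2, A3 and G1, and let the $g_n$ be affine. Let $\mathcal T$ be the set of trajectories with $|\theta_1|\le K$ and $|v_j|\le\nu_j$, where the numbers $0\le\nu_j\le K\rho_j/j$ are known. Let $\theta^0$ be the drift-free trajectory starting at $0$, and put*
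$$\Omega_n(w)=\max\{\langle w,d_n\rangle:\ \theta^0+d\in\mathcal T,\ \|d\|_n\le1\}.$$
*Then the minimax error for $\langle w,\theta_n\rangle$ over $\mathcal T$ lies between $\Omega_n(w)/C$ and $C\Omega_n(w)$. The upper bound is attained by an affine function of $Z$.*

**Proof:** Over the first $n$ stages, the set $\mathcal D=\mathcal T-\theta^0$ is compact, convex and symmetric. Write $\Omega=\Omega_n(w)$. If $d$ attains the maximum, then (*) applied to $\theta^0$ and $\theta^0+\Delta_0d$ gives the lower bound.

By scaling, $\langle w,d_n\rangle\le\Omega\max(1,\|d\|_n)$ on $\mathcal D$. The minimax theorem gives
$$\min_{\|y\|_n\le\Omega}\ \max_{d\in\mathcal D}\big[\langle w,d_n\rangle-\langle y,d\rangle_n\big]=\max_{d\in\mathcal D}\big[\langle w,d_n\rangle-\Omega\|d\|_n\big]\le\Omega.$$
Take a minimizing $y$. By symmetry, $|\langle w,d_n\rangle-\langle y,d\rangle_n|\le\Omega$ on $\mathcal D$. The estimate $\langle w,\theta_n^0\rangle+\langle y,Z-\theta^0\rangle_n$ therefore has error at most $\Omega+|\langle y,Z-\theta\rangle_n|$. Lemma 5.2 completes the proof. ∎

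**Example 1 (translations and rotations).** Let $v_n=0$. If the $g_n$ are translations, then $J_n=\rho_n^{-2}I$. So speed alone gives no gain, and we recover the stationary rate.

Now let $g_n(x)=Ux$ with $U$ orthogonal, and let $\Pi$ be the projection on its fixed vectors. Then $B_{jn}=U^{j-n}$ and $\bar B^\top\bar B=\Pi+O(n^{-2})$, so
$$J_n=n(I-\Pi)+\rho_n^{-2}\Pi+O(1/n).$$
The best rate is $\rho_n$ along the axis of rotation and $n^{-1/2}$ across it.

**Example 2 (Dupač's trend).** Let $g_n(x)=(1+1/n)x$, $|\theta_1|\le K$ and $|v_n|\le n^{-\omega}$, where $\omega\ge1+s$. For every unit vector $w$, the minimax error is of exact order
$$n^{-\min(1/2,\ \omega-1)}.$$
It equals the classical order $\rho_n$ only at the endpoint $\omega=1+s$.

To prove this, let $d\in\mathcal D$. Then $d_{j+1}/(j+1)-d_j/j=v_j/(j+1)$, so $|d_j-jd_n/n|\le Cn^{1-\omega}$ for $j\ge n/2$. If $\|d\|_n\le1$ and $n\ge2$, it follows that
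$$n|d_n|^2\le C\sum_{n/2\le j\le n}|jd_n/n-\bar d|^2\le C(1+n^{3-2\omega}).$$
Conversely, the sequences $d_j=jn^{-3/2}w$ and $d_j=n^{1-\omega}w$ both belong to $\mathcal D$ and have norm at most $1$. So $\Omega_n(w)$ has the stated order, and Theorem 6.2 applies.

**Example 3 (a non-linear trend).** Let $v_n=0$ and $g_n(x)=x+n^{-1-\kappa}f(x)$, with $0<\kappa<1/2$. Suppose that $f$ is bounded, $|\nabla f|\le1/2$, and $\nabla f$ is Lipschitz. These maps satisfy the conditions on the motion in [15]. Since $\sum n^{-1-\kappa}<\infty$, the $\Lambda_{jn}$ are bounded, and G1 and G3 hold for large $K$.

We have $\theta_n=\theta_\infty+O(n^{-\kappa})$, and
$$B_{jn}(\theta_n)=\prod_{j\le l<n}\big(I+l^{-1-\kappa}\nabla f(\theta_l)\big)^{-1}=I-\kappa^{-1}(j^{-\kappa}-n^{-\kappa})\nabla f(\theta_\infty)+O(j^{-2\kappa}).$$
The centred sum of squares of $j^{-\kappa}$, $j\le n$, is of order $n^{1-2\kappa}$. Moreover $\sum_{j\le n}j^{-4\kappa}=o(n^{1-2\kappa})$ and $\bar B\to I$. If $\nabla f(\theta_\infty)$ is invertible, all eigenvalues of $J_n(\theta_n)$ are therefore of order $n^{1-2\kappa}+n^{2s}$.

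The best rate in the sense of Theorem 6.1 is then $n^{-\max(s,\,1/2-\kappa)}$. Although this minimum comes to rest, it is located faster than a fixed one exactly when $\kappa<1/(2\beta)$.

## 7. ASYMPTOTIC NORMALITY OF THE PROCEDURE

**Theorem 7.1.** *Assume M1-M3, A2, A3, G1 and G3, with $|B_{jn}|\le K$ and $\Lambda_{jn}\le K$. Let $|\theta_1|\le K$ and $|v_n|\le Kn^{-\omega}$ with $\omega>3/2$, and let every observation have variance $\sigma_0^2$. With $H=\nabla D(0)$ and $A_{jn}=B_{jn}(\theta_n)-\bar B(\theta_n)$, suppose that*
$$n^{-1}\sum_jA_{jn}^\top A_{jn}\to S,\qquad n^{-1}\sum_jA_{jn}^\top(H^\top H)^{-1}A_{jn}\to V,$$
*where $S$ is positive definite. Then $\sqrt n(\hat\theta_n-\theta_n)$ is asymptotically normal with mean zero and covariance matrix*
$$\frac{\sigma_0^2}{2c^2}\,S^{-1}VS^{-1}.$$

**Proof:** Condition G2 holds because $\omega>1+s$. Put $\hat A_j=B_{jn}(x_n)-\bar B(x_n)$. By (5.2), the normal equations of (6.2) are
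$$J_n(x_n)(\hat\theta_n-\theta_n)=\sum_j\hat A_j^\top(\eta_j+r_j-Q_n\varepsilon_j)+\rho_n^{-2}\bar B(x_n)^\top(\bar\eta+\bar u). \tag{7.1}$$
From (3.2), (6.5), (5.1) and Lemma 5.1 we obtain
$$\sum_j(|\eta_j|+|r_j|)=O\Big(\sum_{j\le n}j^{1-\omega}\Big)+O_P(n\rho_n^2)=o_P(\sqrt n).$$
Also $\rho_n^{-2}|\bar\eta|\le\sum|\eta_j|$, and $\rho_n^{-2}|\bar u|=O_P(1/\rho_n)=o_P(\sqrt n)$. Since $\max_j|\hat A_j-A_{jn}|\le2K|u_n|$, we have $J_n(x_n)/n\to S$ in probability. By (5.1), $Q_n\to H^{-1}$ in probability.

It remains to consider $n^{-1/2}\sum\hat A_j^\top Q_n\varepsilon_j$. Given $\mathcal G_n$, the $\varepsilon_j$ are independent, with mean zero and covariance $\sigma_0^2I/(2c^2)$. So the conditional covariance of this sum tends in probability to $\sigma_0^2V/(2c^2)$. The conditional fourth moments of its terms add up to at most $Cn^{-2}\sum(1+|u_j|^4)$, which tends to zero in probability. Lyapunov's theorem, applied conditionally, and (7.1) give the result. ∎

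For Dupač's trend $B_{jn}=(j/n)I$, so $S=I/12$ and $V=(H^\top H)^{-1}/12$. Under the conditions of Theorem 7.1, and with no symmetry of $M$, we obtain
$$\sqrt n(\hat\theta_n-\theta_n)\ \Longrightarrow\ N\big(0,\ 6\sigma_0^2c^{-2}(H^\top H)^{-1}\big).$$

## REFERENCES

[1] Baillon, J.-B. (1975), Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris 280, 1511-1514.

[2] Belitser, E. and Serra, P. (2013), Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325.

[3] Chen, H. (1988), Lower rate of convergence for locating a maximum of a function. Ann. Statist. 16, 1330-1334.

[4] Donoho, D.L. (1994), Statistical estimation and optimal recovery. Ann. Statist. 22, 238-270.

[5] Dupač, V. (1965), A dynamic stochastic approximation method. Ann. Math. Statist. 36, 1695-1702.

[6] Dupač, V. (1966), Stochastic approximations in the presence of trend. Czechoslovak Math. J. 16, 454-461.

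[7] Fabian, V. (1967), Stochastic approximation of minima with improved asymptotic speed. Ann. Math. Statist. 38, 191-200.

[8] Friedland, B. (1969), Treatment of bias in recursive filtering. IEEE Trans. Automat. Control 14, 359-367.

[9] Golubev, G.K. (1988), Estimating the period of a signal of unknown shape corrupted by white noise. Problems Inform. Transmission 24, 288-299.

[10] Kiefer, J. and Wolfowitz, J. (1952), Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23, 462-466.

[11] Polyak, B.T. and Tsybakov, A.B. (1990), Optimal order of accuracy of search algorithms in stochastic optimization. Problems Inform. Transmission 26, 126-133.

[12] Ruppert, D. (1979), A new dynamic stochastic approximation procedure. Ann. Statist. 7, 1179-1195.

[13] Sacks, J. (1958), Asymptotic distribution of stochastic approximation procedures. Ann. Math. Statist. 29, 373-405.

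[14] Sorour, E. (1978), On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika 14, 28-37.

[15] Sorour, E., On dynamic Kiefer-Wolfowitz stochastic approximation procedures. Military Technical College, Cairo.

[16] Uosaki, K. (1974), Some generalizations of dynamic stochastic approximation processes. Ann. Statist. 2, 1042-1048.

[17] Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026), Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
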